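# Learning regular multi-dimensional tree languages in all sixteen settings: From a single round to exhaustive search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasprzik's meta-algorithm infers regular tree languages from membership queries, equivalence queries, a representative positive sample and a separative negative sample. Its correctness theorem excludes several combinations of these sources, and one included combination is handled by exponential enumeration. We settle all sixteen combinations. Membership queries and a separative sample allow polynomial learning in a single non-adaptive round. Without that sample, Θ(n) rounds are needed for branching trees and targets of index n, even if the other three sources are present. Without membership queries, even if both samples are present, the optimal number of equivalence queries is N^{1±o(1)}/log S, where N is the number of languages of index at most n and S bounds the number of states of a hypothesis. Thus exhaustive search is essentially optimal unless the hypotheses are doubly exponentially large. All lower bounds are unconditional and hold for randomized learners.

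**Keywords:** Regular inference, queries, samples, lower bounds, multi-dimensional trees

## 1 Introduction

### 1.1 Four sources of information

A learner for an unknown regular language may have access to membership queries (MQs), equivalence queries (EQs), a positive sample X₊ and a negative sample X₋. Roughly, X₊ is *representative* if it uses every transition of the minimal automaton, and X₋ is *separative* if it contains a witness for the difference between any two states. Angluin showed that MQs allow polynomial learning when combined with EQs [2] or with a representative sample [3]. Both results extend to trees [4–6].

Kasprzik [1] treats all four sources in one algorithm, GENMULTI, for trees of any fixed dimension. Her Theorem 1 asserts that it stops within 2n − 1 executions of its main loop on a target of index n, and that two sources suffice for identification, with two reservations. EQs with just one sample are excluded, and the two samples together must satisfy an additional condition.

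### 1.2 What was left open?

For MQs and X₋, GENMULTI queries all trees up to a depth computed from X₋, which is not polynomial.¹ For EQs and one sample, [1] explains why state merging fails, but proves no lower bound. It also leaves open whether linearly many stages of interaction are necessary.

The closest lower bounds concern strings and learners without samples. Angluin [7] used *approximate fingerprints* to rule out polynomial learning of deterministic or nondeterministic automata from EQs alone. General combinatorial characterizations of EQ complexity are given in [8, 9], but we know of no published determination of that complexity for automata as a function of the hypothesis size. Balcázar, Díaz, Gavaldà and Watanabe [10] showed that learning from MQs and EQs with polynomially many processors takes parallel time Θ(n/log n).

¹ The depth ⌈√(2m+1)⌉ used there for a sample of m nodes can also be too small. For the strings of length at least m, a single string of length m − 1 is a separative sample. We do not rely on any result of [1].

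### 1.3 Content of this work

Theorem 1 in Subsection 3.5 gives the following classification.

| Sources | Settings | Cost of identification |
|---|---|---|
| MQs and X₋, possibly more | 4 | polynomial, one round |
| MQs with EQs or X₊ or both, no X₋ | 3 | polynomial, Θ(n) rounds for branching trees |
| EQs, no MQs, any samples | 4 | N^{1±o(1)}/log S queries |
| MQs alone, or no queries | 5 | impossible |

So polynomial learning is possible exactly when MQs are combined with at least one other source. The new results are the first line, the lower bound in the second, and the trade-off in the third. The latter strengthens Angluin's bound in three ways: it holds in the presence of both samples, it has the optimal exponent, and it covers hypotheses of every size.

Subsection 3.6 reduces the number of MQs in the first line to a bound linear in the size of X₋, using more rounds. The lower bound on rounds is proved in the Appendix.

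## 2 Preliminaries

In the notation of [1], a multi-dimensional tree is a term f[s₁,…,s_j] in which the symbol f determines the number j = rank(f) and the spatial arrangement of the direct subtrees. It therefore suffices to work with a ranked alphabet Σ. As in [1], the empty tree is excluded.

We fix a finite Σ with a leaf symbol c. Let ρ be the maximal rank and k the number of symbols of rank ρ. We assume that ρ ≥ 2 (*branching trees*), or that ρ = 1 and k ≥ 2 (*strings*). Constants may depend on Σ, and logarithms are binary.

The size of a tree is its number of nodes. A *context* e is a tree with one hole □, and e⟦s⟧ is the result of putting s into the hole. For a set X of trees we use the following notation:

- Subt(X) is the set of subtrees of members of X.
- Cont(X) is the set of contexts e with e⟦s⟧ ∈ X for some s.
- Σ(X) is the set of trees f[s₁,…,s_j] with all s_i ∈ X. It includes all leaves.
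- Step(X) is the set of contexts f[s₁,…,□,…,s_j] with all s_i ∈ X.

For a language L, write s ≡ s′ if e⟦s⟧ ∈ L ⇔ e⟦s′⟧ ∈ L for all e. The number of classes is the *index* I_L. It equals the number of states of the minimal total deterministic bottom-up tree automaton (DFTA) for L.

A tree s and its class are *live* if e⟦s⟧ ∈ L for some e, and *dead* otherwise. Subtrees of live trees are live. The minimal partial DFTA 𝒜°_L has the live classes as its states. The next definition restates Definition 9 of [1].

**Definition 1.** A finite set X₊ ⊆ L is *representative* if every transition of 𝒜°_L is used on some member of X₊ and every accepting class contains a member of X₊.

A finite set X₋ disjoint from L is *separative* if for any two distinct live classes there are a tree s in one, a tree s′ in the other, and a context e such that e⟦s⟧ is a live member of X₋ and e⟦s′⟧ ∈ L.

**Definition 2.** A *setting* is a subset of the four sources. A learner *identifies* L if it halts with a DFTA for L, for all admissible samples and all choices of counterexamples. A randomized learner must do so with probability at least 2/3.

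A learner is *polynomial* if at every moment its running time is polynomial in I_L, the total size of the samples, and the size of the largest counterexample received so far (the convention of [2, 7]). A *round* is a batch of queries that are all posed before any of them is answered.

Let N(n) be the number of languages of index at most n, and put

$$M(n)=\sum_{f\in\Sigma} n^{\mathrm{rank}(f)},\qquad b=kn^{\rho-1}-1 .$$

A minimal total DFTA with j states has j! distinct numberings of its states, because every state is reachable. Hence at most 2^j j^{M(j)}/j! languages have index j, and

$$\log N(n)\le (M(n)-n)\log n+O(n)=(1+o(1))\,bn\log n. \tag{1}$$

Lemma 3 gives the matching lower bound. Thus N(n) is n^{(k−1+o(1))n} for strings and n^{(k+o(1))n^ρ} for branching trees.

## 3 Meta-algorithm GENCOVER and its limits

### 3.1 Getting started

One algorithm serves all settings in which MQs are combined with another source. Its loop follows Angluin's algorithm in [3], with counterexamples treated as in [2, 4]. The new part is the initialization.

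For a set E of contexts, row(s) is the vector whose entry at e ∈ E is 1 if e⟦s⟧ ∈ L and 0 otherwise. We add a formal dead tree ⊥, with row(⊥) = 0 and e⟦⊥⟧ = ⊥ for all e.

```
Input: An MQ oracle, a flag EQ, finite samples X₊ and X₋ (possibly empty).
Output: A DFTA.
1  X := X₊ ∪ X₋;  RED := Σ(Subt(X));
2  E₀ := Cont(X₋) ∪ {□};  E := E₀ ∪ {e⟦γ⟧ | e ∈ E₀, γ ∈ Step(RED)};
3  loop
4     fill the table T with rows Σ(RED) and columns E in one round of MQs;
5     if there are s, s′ ∈ RED ∪ {⊥}, γ ∈ Step(RED), e ∈ E such that
            row(s) = row(s′) but row(γ⟦s⟧) and row(γ⟦s′⟧) differ at e
6        add e⟦γ⟧ to E
7     else if EQ = 0 or the EQ for 𝒜_T is answered 'yes'  return 𝒜_T
8     else add the counterexample to X;  RED := Σ(Subt(X)).
```

The set RED is closed under subtrees, and X ⊆ RED ⊆ Σ(RED). We call T *consistent* if the test in line 5 finds nothing. In that case, changing one argument at a time shows that for s_i ∈ RED the row of f[s₁,…,s_j] depends only on f and the rows of the s_i. It is zero if one of those rows is zero.

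A consistent table therefore defines a partial DFTA 𝒜_T. Its states are the nonzero rows of RED, and a state is accepting if its entry at □ is 1. The symbol f leads from row(s₁),…,row(s_j) to row(f[s₁,…,s_j]) if this row is a state. Otherwise the transition is undefined.

### 3.2 The case MQ = 1

**Lemma 1.** *On any input with a target of index n, GENCOVER is polynomial and executes its loop at most 2n + 2 times. It returns 𝒜°_L if EQ = 1 or if RED meets every live class.*

*Proof.* Let T be consistent. By induction on s ∈ RED, the automaton 𝒜_T assigns the state row(s) to s if this row is nonzero, and no state otherwise. So it classifies all of RED correctly. Its states are reached by pairwise inequivalent live trees, so it is 𝒜°_L whenever it recognizes L.

Let ν be the number of distinct rows of RED ∪ {⊥}. Then 1 ≤ ν ≤ n + 1, and ν never decreases. Line 6 increases it. After line 8, the next table either has a larger ν or is inconsistent. Otherwise it would define the same automaton as before, and this automaton would classify the counterexample correctly. So any two consecutive executions that do not return increase ν, which gives the bound 2n + 2.

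If X has total size m, then RED has O((m+1)^ρ) members, each of size at most ρm + 1. Each new column exceeds an earlier one by O(m+1) nodes. Hence the algorithm is polynomial.

Finally, suppose that T is consistent and RED meets every live class. Every tree is then equivalent to a member of RED or behaves like ⊥. So each γ ∈ Step(RED) preserves equality of rows on the set of all trees together with ⊥. The same holds for every context whose hole is a child of the root: live siblings of the hole can be replaced by members of RED, and a dead sibling makes both rows zero. By induction it holds for all contexts.

Since □ ∈ E, trees with equal rows are equivalent, and trees with zero row are dead. Thus the states and transitions of 𝒜_T are those of 𝒜°_L. ∎

It is classical that an automaton can be read off a table whose rows reach all states and whose columns separate them (compare [11]). A separative sample turns out to supply both.

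**Lemma 2.** *If X₋ is separative, then after line 2 the set RED meets every live class, and the live classes have pairwise distinct nonzero rows. Consequently the first table is consistent and defines 𝒜°_L.*

*Proof.* By Definition 1, of any two live classes at least one meets Subt(X₋). So at most one live class is missed. Take a smallest tree in that class. Its direct subtrees are live and belong to other classes, so they can be replaced by equivalent members of Subt(X₋). The result lies in RED.

Also by Definition 1, E₀ separates any two live classes. So at most one live class ζ has a zero row on E₀. If ζ exists, take s ∈ ζ and a context e′ with e′⟦s⟧ ∈ L whose hole has the least possible depth. Since □ ∈ E₀, we have e′ ≠ □. Write e′ = e″⟦γ⟧, where the hole of γ is a child of its root.

The tree γ⟦s⟧ is live, and by minimality it is not in ζ. Hence e⟦γ⟦s⟧⟧ ∈ L for some e ∈ E₀. The siblings of the hole in γ are live, so we may take γ ∈ Step(RED). The column e⟦γ⟧ then makes the row of ζ nonzero.

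Equal rows now belong to equivalent trees, and zero rows to dead ones. So T is consistent and Lemma 1 applies. ∎

### 3.3 Many targets with the same samples

For the lower bounds we construct, for large n, a family of N(n)^{1−o(1)} languages on which the samples reveal nothing.

**Letters.** The automata have states 0,…,n − 1, and only 0 is accepting. Every symbol of rank less than ρ leads to 0. A *letter* is a tuple (g, q₂,…,q_ρ) consisting of a symbol of rank ρ and ρ − 1 states. It acts on the state of the first child. Specifying the actions of all b + 1 letters specifies the automaton.

Fix a symbol f of rank ρ, and let the letter α = (f,0,…,0) act as q ↦ q + 1 mod n. The trees τ₀ = c and τ_{i+1} = f[τ_i,c,…,c] then satisfy that τ_i reaches the state i mod n. We identify the letter (g,q₂,…,q_ρ) with the context g[□,τ_{q₂},…,τ_{q_ρ}], which has size O(n). A word of letters denotes their composition, with the leftmost letter applied first. The *tree of a word* is obtained by applying the word to c.

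**Instructions.** Let z = ⌊n/log n⌋ and Z = {0,…,z − 1}. For every letter β ≠ α and every 0 ≤ σ < ⌊n/z⌋ we will choose a map F_{σ,β} : Z → Z. The letter β sends σz + x to F_{σ,β}(x) for x ∈ Z, and sends the remaining states to 0. The word α^{σz}β then acts on Z as F_{σ,β}. We call these b⌊n/z⌋ words *instructions*.

Three instructions are fixed: the cycle x ↦ x + 1 mod z, the transposition of 0 and 1, and the map that sends 1 to 0 and fixes everything else. Every permutation of Z is a product of O(z²) adjacent transpositions, and hence of O(z³) fixed instructions. Every map Z → Z is a product of fewer than z conjugates of the third instruction and one permutation. So every map Z → Z is realized by a word of polynomial length made of fixed instructions.

**The unknown part.** Split Z into I = {0,…,15}, I′ = {16,…,31} and the remainder Y. Every other instruction fixes I ∪ I′ pointwise and maps Y into Y arbitrarily. A *cell* is a pair consisting of such an instruction and an element of Y. Let Λ be the set of cells.

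An assignment π : Λ → Y now determines the automaton. Let L_π be its language, and let K = |Y|^{|Λ|} be the number of assignments.

**Lemma 3.** *The languages L_π are pairwise distinct and have index n, and K = N(n)^{1−o(1)}. There are samples X₊ and X₋ of polynomial size that are respectively representative and separative for every L_π.*

*Proof.* For 0 ≤ j < n, the word α^{n−j} leads to acceptance from state j and from no other state. So all states are live and the automaton is minimal. An isomorphism between two of the automata must fix the state of each τ_i. Hence distinct assignments give distinct languages.

We have |Λ| = (b⌊n/z⌋ − 3)(z − 32) = (1 − o(1))bn and log|Y| = (1 − o(1)) log n. The claim on K follows from (1).

Let X₋ = {τ₁,…,τ_{n−1}}. For i < j, the context α^{n−j} takes τ_i into X₋ and τ_j into L_π. So X₋ is separative.

Any letter β ≠ α, followed by the word for the constant map Z → {0}, sends every state to 0. Let X₊ consist of the results of applying this word to the trees in Σ({τ₀,…,τ_{n−1}}). These trees are accepted, and together they use every transition. ∎

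The automata can also read their own cells while keeping four bits of memory.

**Lemma 4.** *For every cell λ and every map G : I × Y → I there is a word of polynomial length, independent of π, that acts on I as v ↦ G(v, π(λ)).*

*Proof.* Let λ consist of the instruction u and the element y. For each v ∈ I in turn, apply the following:

1. the map that sends v to y and fixes everything else;
2. the instruction u;
3. the map that sends each y′ ∈ Y to G(v,y′) + 16 and fixes I ∪ I′.

Finish with a map that subtracts 16 on I′. A run starting in v stays there until the turn of v. It then moves to G(v,π(λ)) + 16, and stays there until the final map. ∎

### 3.4 The case MQ = 0

The next lemma shows that every hypothesis has a counterexample that excludes only logarithmically many targets. Such a tree is an approximate fingerprint in the sense of [7], where the idea of splicing accepting runs also appears. The random functions in the proof combine standard tools: table-based hashing [12], isolation [13], and the passage from small bias to almost independence [14].

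**Lemma 5.** *Let H be a possibly nondeterministic tree automaton with at most S states, where S ≥ 2, and let t = 6⌈log S⌉ + 2. There is a tree w(H) of size at most n^{O(1)} log³S on which H agrees with fewer than t of the languages L_π.*

*Proof. Step 1: Random formulas.* A *hash* is a function

$$h(\pi)=\bigoplus_{\lambda\in\Lambda}\theta_\lambda(\pi(\lambda)),$$

where the tables θ_λ : Y → {0,1} are independent and uniformly random. For π ≠ π′ the bits h(π) and h(π′) are independent and uniform.

Let ψ be the conjunction of κ = ⌈log 2t⌉ independent hashes. Its values are pairwise independent, and each is 1 with probability p = 2^{−κ}, where 1/(4t) < p ≤ 1/(2t). A *formula* φ is the exclusive or of 4t² independent copies of ψ.

We claim that for every set P of t assignments and every g : P → {0,1},

$$\Pr[\varphi|_P=g]\le 2^{1-t}. \tag{2}$$

Let U ⊆ P have u ≥ 1 elements, and let η be the probability that ψ is 1 on an odd number of them. The union bound gives η ≤ up ≤ 1/2. Considering the event that ψ is 1 on exactly one of them gives

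$$\eta\ge u\bigl(p-(u-1)p^2\bigr)\ge p/2 .$$

Therefore

$$0\le \mathbb E\,(-1)^{\sum_{\pi\in U}\varphi(\pi)}=(1-2\eta)^{4t^2}\le \exp(-4pt^2)\le 2^{-t}.$$

By Fourier inversion on {0,1}^P, the probability in (2) is at most 2^{−t}(1 + 2^t·2^{−t}). This proves (2).

*Step 2: Trees that compare formulas.* Regard a state in I as four bits named *error*, *sum*, *and* and *hash*, with the state 0 standing for four zeros. By Lemma 4, a word can accumulate h(π) in *hash*, one cell at a time. Since all maps on I are available, it can then combine hashes in *and*, and add the resulting conjunctions to *sum*.

For every formula φ we thus obtain a word ADD(φ), independent of π, that acts as

$$(x,y,0,0)\mapsto(x,\;y\oplus\varphi(\pi),\;0,\;0).$$

Its length is at most n^{O(1)} t² log t. Let CHECK be a word that acts as (x,y,0,0) ↦ (x ∨ y,0,0,0).

Put r = 2⌈log K⌉ + 1. For tuples of formulas Φ = (φ₁,…,φ_r) and Φ′ = (φ′₁,…,φ′_r), let w(Φ,Φ′) be the tree of the word

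ADD(φ₁) ADD(φ′₁) CHECK ⋯ ADD(φ_r) ADD(φ′_r) CHECK.

This tree satisfies the size bound of the lemma, and

$$w(\Phi,\Phi')\in L_\pi\iff \varphi_i(\pi)=\varphi'_i(\pi)\text{ for all } i. \tag{3}$$

*Step 3: Splicing.* Every tree w(Φ,Φ) belongs to every L_π. If H rejects one of these trees, we take it as w(H).

Otherwise fix an accepting run of H on each w(Φ,Φ). Record its states at the initial leaf, after the first ADD of each block, and after each CHECK. There are at most S^{2r+1} ≤ S^{3r} possible records. So for a tuple of independent random formulas, some record has probability at least S^{−3r}. Let D be the set of tuples with that record.

For all Φ, Φ′ ∈ D, the automaton H accepts w(Φ,Φ′). To see this, use the run for Φ on the segments ADD(φ_i) and the run for Φ′ on the segments ADD(φ′_i) CHECK. The two runs agree at all junctions.

Fix Φ ∈ D, and draw Φ′ at random conditioned on Φ′ ∈ D. By (2) and (3), for any set P of t assignments,

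$$\Pr\bigl[w(\Phi,\Phi')\in L_\pi\text{ for all }\pi\in P\bigr]\le S^{3r}\,2^{(1-t)r}\le 2^{-tr/2}.$$

There are at most K^t sets P, and K^t 2^{−tr/2} < 1. So for some Φ′ ∈ D, the tree w(Φ,Φ′) lies in fewer than t of the languages. Since H accepts it, we take it as w(H). ∎

### 3.5 Behaviour in the sixteen settings

In a setting with EQs and without MQs, let q(n,S) be the least number of EQs with which a learner can identify every language of index at most n, using hypotheses with at most S states. The learner may know n, use randomness and unlimited computation, and submit nondeterministic hypotheses.

**Theorem 1.** *The regular tree languages over Σ can be identified by a polynomial learner if and only if the setting contains MQs and at least one other source. More precisely:*

*(a) With MQs and a separative sample, GENCOVER with EQ = 0 returns 𝒜°_L in polynomial time after a single round of MQs.*

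*(b) With MQs and either EQs or a representative sample, GENCOVER returns 𝒜°_L in polynomial time after O(I_L) rounds. Even with all three of these sources, every polynomial learner needs Ω(n) rounds on some target of index at most n for branching trees, and Ω(n/log n) rounds for strings.*

*(c) In each of the four settings with EQs and without MQs there is no polynomial learner, and*

$$q(n,S)=\frac{N(n)^{1\pm o(1)}}{\log S}\qquad\text{uniformly for } n\le S\le 2^{N(n)} .$$

*The lower bound holds with both samples, of polynomial size. The upper bound needs no samples, no randomness and only deterministic hypotheses.*

*(d) In the remaining five settings no learner identifies all regular languages.*

Before the proof, we compare this with Theorem 1 of [1].

- For MQs and X₋, part (a) replaces exponential enumeration by one polynomial batch of queries.
- If MQs and two samples are given, GENCOVER succeeds when either sample has its defining property, without being told which. GENMULTI can fail in this situation [1, Subsection 3.6].
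- By (c), the exceptions for EQs with one sample apply to every polynomial learner.
- By (d), the additional condition for two samples cannot be dropped. By (c), EQs cannot replace it for a polynomial learner.

*Proof of Theorem 1.* Part (a) follows from Lemmas 1 and 2. The upper bound in (b) follows from Lemma 1, since the subtrees of a representative sample meet every live class. The lower bound in (b) is Lemma 6 in the Appendix.

*(c), lower bound.* Draw π uniformly and supply the samples of Lemma 3. The teacher answers H with w(H) whenever this tree is a counterexample, and otherwise gives any valid answer.

Fix the learner's random choices. Consider the run in which every hypothesis H is answered by w(H), cut off after q queries or as soon as no target is consistent with the answers. This run does not depend on π. By Lemma 5, the true run departs from it for at most qt assignments. Its output, if there is one, is correct for at most one assignment. So the probability of success with q queries is at most

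$$\frac{qt+1}{K},\qquad t=6\lceil\log S\rceil+2. \tag{4}$$

Averaging over the random choices preserves this bound. Hence q(n,S) ≥ (2K/3 − 1)/t = N(n)^{1−o(1)}/log S.

For a polynomial learner, apply this argument with S = 2^n. As long as its hypotheses have at most S states, all counterexamples in the above run have polynomial size. Its running time up to the next query is then polynomial in n, so for large n the next hypothesis also has at most S states. By induction the whole run has polynomial length. The bound (4) then tends to 0.

*(c), upper bound.* We use a version of the halving algorithm with a limited number of voters (compare [15, 9]). Let v = ⌊log S/log n⌋ ≥ 1. Keep the list of all languages of index at most n that are consistent with the counterexamples. Submit the majority vote of v of them, or of all of them if fewer remain, with ties broken arbitrarily in a fixed way. The product automaton has at most n^v ≤ S states.

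Each counterexample removes at least half of the voters. So 2N(n)/v + log N(n) + 1 queries suffice. For log S ≤ N(n), this is at most N(n)^{1+o(1)}/log S.

*(d).* Without queries, the K targets of Lemma 3 give the same input. For MQs alone the usual argument applies. On the target ∅ there is a finite set of trees such that, with probability above 1/2, the learner queries only these trees and outputs an automaton for ∅. It behaves in the same way on the target {s} for any s outside that set. ∎

### 3.6 About complexity

Let m be the total size of X₋, and take X₊ = ∅. The single round in Theorem 1(a) has O((m+1)^{ρ²}) rows and O((m+1)^{ρ²−ρ+1}) columns. For strings this amounts to O((m+1)²) queries. With more rounds, the dependence on m becomes linear for every rank.

**Proposition 1.** *Given a separative sample of total size m, one can find 𝒜°_L with at most 2(m+1)·M(I_L) MQs. The time is polynomial if queries are written with shared subtrees.*

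*Proof.* Use only the columns E₀, of which there are at most m + 1. They separate the live classes. Start with RED = ∅ and *close* RED: while some tree in Σ(RED) has a nonzero row that no member of RED has, add that tree.

Let 𝒜 be the partial DFTA with state set RED in which f leads from s₁,…,s_j to the member of RED with the same row as f[s₁,…,s_j], if there is one. Whenever 𝒜 assigns a state to a tree, that state is equivalent to the tree. If 𝒜 is undefined on s, let s↓ be a smallest subtree of s on which it is undefined. Then row(s↓) = 0, because RED is closed.

There are m factorizations e⟦s⟧ of members of X₋. For each one with 𝒜 undefined on s, query e⟦y⟧ for every y ∈ Σ(RED ∪ {s↓}) that has s↓ as a direct subtree. We claim that some answer is positive if and only if some live class has a zero row.

A positive answer shows that s↓ belongs to such a class. Conversely, let ζ be such a class, which is necessarily unique, and let x ∈ ζ. Then some y ∈ Σ(RED ∪ {x}) with x as a direct subtree has a nonzero row. Suppose not. By induction, every tree would be dead or equivalent to a member of RED ∪ {x}. Every context would then take ζ to ζ or to the dead class. Since ζ is not accepting, it would be dead.

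Apply Definition 1 to ζ and the class of y. No context in E₀ takes ζ into L, so we obtain e⟦s⟧ ∈ X₋ with s ∈ ζ and e⟦y⟧ ∈ L. The automaton 𝒜 is undefined on s. The tree s↓ is live and has a zero row, so s↓ ∈ ζ. Hence one of our queries is equivalent to e⟦y⟧, and the claim follows.

If some query e⟦y⟧ is answered positively, replace one direct subtree s↓ of y by □, add the resulting context as a column, and close RED again. In either case the live classes now have distinct nonzero rows. By induction on trees, RED meets every live class, and the automaton defined as above is 𝒜°_L.

Each set RED or RED ∪ {s↓} consists of pairwise inequivalent trees. So the table costs at most (m+2)·M(I_L) queries, and the search at most m·M(I_L). ∎

The term M(I_L) cannot be avoided. The languages of Lemma 3 share a separative sample of size O(n²), and telling them apart takes at least log K − 1 = Ω(M(n) log n) binary answers.

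## 4 Discussion

The four sources are far from interchangeable. Every polynomial setting needs MQs. Among the possible partners of MQs, only the separative sample removes the need for interaction, and EQs together with a representative sample cannot take its place.

Without MQs, larger hypotheses help very little. By Theorem 1(c), polynomially many EQs require hypotheses with 2^{N(n)^{1−o(1)}} states. The bound also transfers to more succinct formalisms. For example, an alternating tree automaton with s states has an equivalent DFTA with 2^s states [16], so hypotheses of that kind require at least N(n)^{1−o(1)}/s queries.

Two finer questions remain open. One is the exact size of the factor N(n)^{o(1)} in Theorem 1(c). The other is whether the product of m and M(I_L) in Proposition 1 is necessary.

## A Appendix

### A.1 Rounds without a separative sample

The following lemma extends the lower bound of [10] to learners that also hold a representative sample. For branching trees it removes the logarithmic factor.

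**Lemma 6.** *Every polynomial learner with MQs, EQs and a representative sample needs Ω(n) rounds on some target of index at most n if ρ ≥ 2, and Ω(n/log n) rounds if ρ = 1.*

*Proof. The targets.* Let ℓ = ⌊n/3⌋ − 1. We use the 3ℓ + 3 states u₀,…,u_ℓ, x₀,…,x_ℓ, y₀,…,y_{ℓ−1} and ⊤. The accepting states are x₀ and ⊤.

Letters are defined as in Subsection 3.3, except that the states q₂,…,q_ρ must be among the u_i. There are a = k(ℓ+1)^{ρ−1} ≥ 2 letters. Let α = (f,u₀,…,u₀), and fix another letter β. Leaves lead to u₀, and all other transitions that are not given by a letter lead to ⊤.

For a secret word ω = ω₁…ω_ℓ of letters, the language L_ω is defined by the following actions:

- α sends u_i to u_{i+1} for i < ℓ, and u_ℓ to ⊤. Every other letter sends u_i to x_i.
- For i ≥ 1, the letter ω_i sends x_i to x_{i−1}, and every other letter sends x_i to y_{i−1}.
- For i ≥ 1, every letter sends y_i to y_{i−1}.
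- Every letter sends x₀, y₀ and ⊤ to ⊤.

For i ≤ ℓ the tree τ_i reaches u_i, so letters can again be identified with contexts. For a word v = v₁…v_i with i ≤ ℓ, let s(v) be the tree of α^i β v_i ⋯ v₁. It has size O(n²), and it lies in L_ω exactly when v is a prefix of ω. In particular, the languages L_ω are distinct.

Merging each y_i with x_i gives transitions that do not depend on ω. A tree that does not reach the merged state {x₀,y₀} therefore has a membership value independent of ω. A tree that does reach it determines a word v, read downwards from the root along first children, and lies in L_ω exactly when v is a prefix of ω. We call v the *guess* of that tree.

*The sample.* Let P consist of the trees of α^i for i ≤ ℓ + 1, and of α^iβ, α^iβα and α^iββ for i ≤ ℓ. For every ω, these trees reach all states. The word α^{ℓ+1} sends every state to ⊤. So the results of applying it to Σ(P), together with the tree of β, form a sample of polynomial size that is representative for every L_ω.

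*The teacher.* Given H, the teacher returns the first s(v), in length-lexicographic order of v, on which H errs. If there is none, it gives any valid answer. As long as a polynomial learner has received only counterexamples of the form s(v), it poses at most q = n^{O(1)} queries in total.

Put h = ⌈log(4q+4)/log a⌉. Suppose that the learner uses at most R rounds, where (R+1)h ≤ ℓ. Fix its random choices, draw ω uniformly, and write ω^{(j)} for the prefix of length jh. A query in round j *hits* in either of two cases:

- it is an MQ whose guess begins with ω^{(j)};
- it is an EQ whose hypothesis accepts s(ω^{(j)}) and no other s(v) with |v| = jh.

Whether a query hits depends only on ω^{(j)}. If it does not hit, its answer also depends only on ω^{(j)}. For an EQ this holds because the hypothesis then errs on some s(v) with |v| ≤ jh.

So the event that no hit occurs before round j is determined by ω^{(j−1)}, and on that event so are the queries of round j. Each of them hits for at most one of the a^h equally likely continuations to ω^{(j)}. Summing over the rounds, the probability of any hit is at most q·a^{−h}.

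If there is no hit, the output is determined by ω^{(R)}. At least h letters of ω are still uniformly random, so the output is correct with probability at most a^{−h}. The total success probability is at most (q+1)a^{−h} ≤ 1/4, and this remains true after averaging over the learner's random choices.

A successful learner therefore has (R+1)h > ℓ. Since h = O(1) for ρ ≥ 2 and h = O(log n) for ρ = 1, the lemma follows. ∎
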